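# Optimal many-body Hamiltonian learning with arbitrarily weak control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without quantum control, learning a many-body Hamiltonian to precision $\epsilon$ can require a total evolution time $\Omega(\epsilon^{-2})$. Known protocols that reach the Heisenberg limit at a cost polylogarithmic in the system size $N$ use control at least as strong as the unknown interactions, and keep the system from thermalizing. Dutkiewicz, O'Brien and Schuster conjectured that holding off thermalization is unavoidable. We show that neither feature is needed when the control may couple the system to ancillas. For every $\lambda\in(0,1]$, single-qubit couplings of strength $\lambda$ suffice to learn any lattice Hamiltonian, with failure probability $\delta$, in time $\mathcal O(\log(N/\delta)/\lambda\epsilon)$ once $\epsilon$ is below a fixed power of $\lambda$. The system is never prepared or measured, and it returns to local equilibrium on a time scale polylogarithmic in $1/\epsilon$. We prove a matching lower bound in all four parameters, which allows arbitrary state preparation, measurement and many-body control. We also give an explicit protocol with static couplings that learns any low-intersection Hamiltonian in time $\mathcal O(\log(N/\delta)/\lambda^2\epsilon)$.

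---

How fast a Hamiltonian can be learned depends on what the experimentalist may do while it acts. With no intervention, a local Hamiltonian can be learned in total evolution time $T=\mathcal O(\epsilon^{-2}\log N)$ [1]. With control, the Heisenberg limit $T=\mathcal O(\epsilon^{-1}\log N)$ is attainable [2–4]. Dutkiewicz, O'Brien and Schuster [3] proved that control is necessary for this improvement, and identified thermalization as one of the obstacles that it removes.

Their work compares two extremes: no control, and control strong enough to cancel the Hamiltonian. To our knowledge, the other scalable Heisenberg-limited protocols are also at the strong extreme. They cut the system into pieces with fast pulses [2], undo its evolution with gates [4], or freeze it with large fields [5]. Ref. [3] conjectured that efficient learning at the Heisenberg limit must always break ergodicity or postpone it. This suggests a threshold in the control strength, since a weak perturbation is not expected to stop a chaotic system from thermalizing.

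In this work we show that there is no such threshold when the control can involve ancillas, and we determine what a given strength is worth. At high precision, the optimal time to learn a lattice Hamiltonian with control of strength $\lambda$ is

$$T=\Theta\!\left(\frac{\log(N/\delta)}{\lambda\,\epsilon}\right).\tag{1}$$

Our algorithm drives the system toward equilibrium with weak random fields. The entropy produced is entanglement with the ancillas that control those fields. We show that this entanglement can be decoded locally, and use it to write each unknown coefficient into the phase of a probe qubit.

## 1 Background and problem definition

We wish to learn

$$H=H(\mathbf u)=\sum_a u_aP_a,\qquad |u_a|\le 1,$$

where the $P_a$ are known, distinct, non-identity Pauli operators on $N$ qubits. We call $H$ a *lattice Hamiltonian* if the qubits occupy a subset $\Lambda\subset\mathbb Z^D$ and each support has $\ell^\infty$-diameter at most $r$, with $D,r\geq1$ fixed. We call it *low-intersection* if each term acts on $\mathcal O(1)$ qubits and overlaps $\mathcal O(1)$ other terms.

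In an experiment, the system and a register of ancillas evolve under $H+W(t)$. The control has **strength $\lambda$** if

$$\|[W(t),\sigma]\|\le 2\lambda\tag{2}$$

at all times, for every single-qubit Pauli operator $\sigma$ of the system. Hamiltonians, gates and measurements on the ancillas alone are unrestricted. The continuous control of Ref. [3], with coefficients $|c_a|\le\lambda$, has strength $\mathcal O(\lambda)$. The control is **single-qubit** if

$$W(t)=\sum_\sigma\sigma\otimes B_\sigma(t)+1\otimes B_0(t).$$

It then consists of local fields whose values are operators on the ancillas.

An experiment may begin with any joint state preparation and end with any joint measurement. Its duration is chosen at its start. Experiments can be chosen adaptively, but only classical information passes between them. Otherwise, stopping and restarting would amount to an instantaneous gate on the system.

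The cost $T$ is the worst-case sum of the durations. An algorithm *learns* $H$ if its output obeys $\|\tilde{\mathbf u}-\mathbf u\|_\infty\le\epsilon$ with probability at least $1-\delta$. Throughout, $\epsilon\le1$ and $\delta\le 1/2$.

## 2 Results

We state our theorems here and prove them in the appendices.

**Theorem 1.** *There is a constant $C=C(D,r)$ such that, for every $\lambda\in(0,1]$, any lattice Hamiltonian can be learned with single-qubit control of strength $\lambda$ in time*

$$T=\mathcal O\!\left(\Big[\frac1{\lambda\epsilon}+\frac1{\lambda^{C}}\Big]\log\frac N\delta\right).$$

*The algorithm is one uninterrupted experiment. The system may start in any unknown state, and only ancillas are prepared or measured.*

To explain the algorithm, suppose that we have an estimate $\tilde H=H(\tilde{\mathbf u})$ with error at most $\Delta$. Suppose also that each system qubit forms a Bell pair with an ancilla, its *mirror*. If the mirrors evolve under $-\tilde H^{\mathsf T}$, the pairs are nearly stationary. Weak couplings can then give $P_a$ an expectation value of order $\pm\lambda$, with the sign set by a probe qubit, and later remove it. The probe acquires a phase at a rate of order $\lambda(u_a-\tilde u_a)$.

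Halving the error in this way takes a time of order $1/\lambda\Delta$. The Bell pairs need not survive so long. Any mismatch between $H$ and $\tilde H$ creates defects, which can spread at a speed far greater than $\lambda$.

We therefore make new pairs instead of protecting the old ones. We apply weak random fields, with the randomness held in superposition. The main technical result, Lemma 8, shows that a region soon decouples from everything except the record of *nearby* fields. This holds for every lattice Hamiltonian and every initial state, in a time independent of $N$. New mirrors can then be decoded from that record.

One cycle of decoding and sensing gives the probe a phase of first order in $\Delta$, and decoheres it only at second order. The phase can therefore accumulate for as long as we need.

**Theorem 2.** *Suppose that the terms $P_a$ include $X_j$ and $Y_j$ for every qubit $j$. Let $\lambda\geq0$ and $\epsilon\le1/100$, and let $N/\delta$ exceed an absolute constant. Any algorithm that learns all such Hamiltonians with control of strength $\lambda$ requires*

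$$T=\Omega\!\left(\frac{\log(N/\delta)}{\epsilon(\lambda+\epsilon)}\right).$$

Theorems 1 and 2 prove Eq. (1) for $\epsilon\le\lambda^{C-1}$. In this regime, many-body control and the ability to prepare and measure the system improve the worst-case cost by at most a constant factor. For $\lambda\le\epsilon$, Theorem 2 is matched by the control-free algorithm of Ref. [1].

The next statement concerns ergodicity. After an initial coarse estimate, our algorithm runs in rounds. The round that halves an error $\Delta$ keeps its probes coherent for a time $\Theta(1/\lambda\Delta)$, but the system relaxes much sooner.

**Theorem 3.** *That round consists of cycles of length*

$$t_{\rm mix}=\mathcal O\big(\lambda^{-2}\log^{5D+2}(2/\lambda\Delta)\big).$$

*Let $O$ be a system observable whose support has diameter at most $t_{\rm mix}$. At the end of each cycle, $\langle O\rangle$ is within $\Delta\|O\|$ of its infinite-temperature value. This holds whatever the joint state of the system and probes was at the start of the cycle.*

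By comparison, the algorithm of Ref. [3] postpones relaxation until times of order $1/\Delta$. Theorem 3 applies even if $H$ would not thermalize on its own.

The decoders in Theorem 1 act on $\mathrm{poly}(\lambda^{-1},\log\epsilon^{-1})$ ancillas each, and we do not show that they have small circuits. Our last result removes them, at the price of another factor $1/\lambda$ and few-body couplings.

**Theorem 4.** *For every $\lambda\in(0,1]$, any low-intersection Hamiltonian can be learned in time $T=\mathcal O(\log(N/\delta)/\lambda^2\epsilon)$ with $\mathcal O(1)$-body control of strength $\lambda$ that is constant during each experiment. The algorithm uses $\mathcal O(N)$ probe qubits, product states, single-qubit measurements and polynomial classical computation.*

Here each probe is slightly hybridized with one term of $H$. A weak counterterm, computed from $\tilde H$, suppresses the decay that this would cause. What remains is a frequency shift proportional to $\lambda^2(u_a-\tilde u_a)$. In a slightly rotated frame, the system evolves under its own Hamiltonian up to terms of strength $\mathcal O(\lambda\Delta)$.

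## 3 Comparison to previous work

**Scalable Heisenberg-limited learning:** Huang, Tong, Fang and Su [2] and Bakshi, Liu, Moitra and Tang [4] use instantaneous gates. Dutkiewicz, O'Brien and Schuster [3] use static control of every term at full strength. Shin, Lee, Marvian and Tong [5] need only static single-qubit fields and no ancillas. Their fields have strength $\mathrm{polylog}(1/\epsilon)$, and their time is $\mathcal O(\epsilon^{-1}\log^D(1/\epsilon)\log^2(N/\delta))$. Refs. [6, 7] make gates infrequent without making them weak. Theorem 1 has no extra logarithms and allows any fixed strength, but it uses ancillas and adaptivity.

**Bounds on control strength:** Brahmachari, Zhu, Marvian and Tong [8] reach the Heisenberg limit on $\mathcal O(1)$ qubits with sufficiently strong static fields. They also prove $T=\Omega(1/\epsilon(\lambda+\epsilon))$ for one qubit, with static fields and $o(1/\epsilon)$ interruptions. Theorem 2 uses the same isospectral rotations as Refs. [3, 8]. It adds the factor $\log(N/\delta)$ and covers time-dependent couplings to ancillas.

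**Learning through probes:** Chen, Cotler and Huang [9] learn translation-invariant Hamiltonians through one site, at a cost polynomial in $1/\epsilon$. Liu et al. [10] reach the Heisenberg limit with one measurable qubit, using fast gates on all qubits. These works limit where the system is observed. We limit how strongly it is acted on.

**Techniques:** The outer loop that halves the error comes from Refs. [3, 11]. Running an estimated Hamiltonian backwards on a trusted register goes back to Ref. [12]. Burgarth and Giovannetti [13] showed that induced relaxation transfers a system's state to a memory and so gives control over it. Lemmas 8 and 9 are a local counterpart with a size-independent rate. They build on entropy decay under depolarizing noise [14], which was combined with light cones in Ref. [15]. Our noise is produced by bounded fields acting at the same time as $H$, and this requires the additional Lemma 7. The dressing in Theorem 4 is in the spirit of the Schrieffer–Wolff transformation [16].

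## 4 Discussion

Heisenberg-limited learning needs some degree of freedom to stay coherent for a time of order $1/\epsilon$. Our results show that it need not belong to the system. The conjecture of Ref. [3] is therefore false as a statement about the system being learned, once the control may involve ancillas. This is consistent with the no-go theorem proved there. Our probes carry conserved or nearly conserved quantities, and they leave a small imprint on the system while they sense.

Several questions remain. We do not know whether weak few-body control *without* ancillas can achieve $T=\mathcal O(\epsilon^{-1}\log N)$ for all lattice Hamiltonians, and the conjecture may hold in that form. Our bounds do not match in the window $\lambda^{C-1}<\epsilon<\lambda$. It is open whether the optimal factor $1/\lambda$ can be reached with efficient decoding, or on expander graphs. Finally, we have assumed noiseless ancillas and exactly calibrated couplings.

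## A Preliminaries

In Appendices A–C, the constants $C,c>0$ depend only on $D$ and $r$, and may change from line to line. Our constructions have strength $\mathcal O(\lambda)$. Replacing $\lambda$ by $c\lambda$ gives the stated theorems.

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\operatorname{tr}$ for the *normalized* trace. Operator errors $\mathcal O(\cdot)$ are in spectral norm. The symbol $\sigma$ always denotes a single-qubit Pauli operator of the system.

Regions are subsets of $\mathbb Z^D$, and sites outside $\Lambda$ carry no qubit. The region $R^{+x}$ consists of the sites within distance $x$ of $R$. The operator $H_R$ is the sum of the terms supported in $R$.

### A.1 Locality

**Lemma 5** (Lieb–Robinson bound [17]). *There is a constant $v\ge1$ with the following property. Let $O$ be supported on $R$, let $w\ge1$, and let $R'\supseteq R^{+v(t+w)}$. Consider a time-dependent Hamiltonian, with ancillas attached to sites. Apart from arbitrary terms supported inside $R$ or outside $R'$, suppose that its terms have diameter at most $r$ and total norm at most $C$ on each site. Keeping only the terms inside $R'$ changes the Heisenberg evolution of $O$ over time $t$ by at most $C|R'|e^{-w}\|O\|$.*

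The arbitrary terms, which may include instantaneous gates, do not affect the standard proof. By Duhamel's formula, the error comes from the $\mathcal O(|R'|)$ terms that cross the boundary of $R'$. One starts the Lieb–Robinson iteration from such a term and stops just before it reaches $R$.

### A.2 The entropy deficit

Let $\mathcal E_R$ be the average over Pauli conjugations on $R$, which replaces $R$ by the maximally mixed state. For a state $\rho$ of the system and an arbitrary reference, define

$$F_R(\rho)=S(\mathcal E_R\rho)-S(\rho)=S(\rho\,\|\,\mathcal E_R\rho)=|R\cap\Lambda|\ln2-S(R\,|\,\text{rest})_\rho .$$

We use four standard properties.

- **(F1)** $0\le F_R\le2|R|$, and $F_R$ increases with $R$.
- **(F2)** $F_R$ is convex in $\rho$ and invariant under unitaries on $R$. It does not increase under channels acting outside $R$.
- **(F3)** $F_R$ is submodular in $R$, by strong subadditivity. In particular, it is subadditive.
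- **(F4)** $|F_R(\rho)-F_R(\rho')|\le C|R|\,\|\rho-\rho'\|_1^{1/2}$, by the Alicki–Fannes–Winter inequality [18].

Let $R_1,R_2,\dots$ be disjoint, and let the random region $R$ contain each of them with probability $p$. Adding the sets one at a time and using (F3) gives

$$\mathbb E\,F_R\ge p\,F_{R_1\cup R_2\cup\cdots}.\tag{3}$$

**Lemma 6.** *For $0\le t\le1$ and $R'\supseteq R^{+v(1+w)}$,*

$$F_R(e^{-iHt}\rho\, e^{iHt})\le F_{R'}(\rho)+C|R'|^2e^{-w/2}.$$

*Proof*—By Lemma 5, $U=e^{-iHt}e^{iH_{R'}t}$ commutes with each Pauli operator on $R$ up to an error $C|R'|e^{-w}$. Thus $U$ is that close to $\mathcal E_R(U)$. By polar decomposition, it is within twice that distance of a unitary acting outside $R$. Properties (F4) and (F2) let us replace $e^{-iHt}$ by $e^{-iH_{R'}t}$. Now enlarge $R$ to $R'$ and use unitary invariance. ∎

## B Extracting Bell pairs with weak fields

### B.1 Stirring

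Fix an integer $w\ge1$. We call a quantity *negligible*, and denote it by $\nu$, if it is at most $C(w/\lambda)^Ce^{-cw}$. Set

$$\ell=\lceil2vw\rceil,\qquad b=(w+1)\ell,\qquad\tau_0=c_0w^{-D},\qquad\vartheta=\lambda\tau_0,$$

where $c_0$ is a small constant. Tile $\mathbb Z^D$ by cubic *cells* of side $b$. Sort the cells into $3^D$ classes by their coordinates modulo 3. The enlargements $\Gamma^{+b}$ of the cells $\Gamma$ in one class are disjoint.

One **stirring step** on a region $\Omega$ is the following procedure.

1. Choose a class uniformly at random.
2. Independently for each cell $\Gamma$ in that class, choose uniformly from $q=\Theta(w^{2D})$ options. One option is to do nothing. The others are the triples of Pauli axes at the sites of $\Gamma^{+w\ell}$, taken one axis at a time.
3. Apply the chosen fields $\lambda\sigma$ for a time $\tau_0$, omitting those outside $\Omega\cap\Lambda$.

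With $\sigma(s)=e^{iHs}\sigma e^{-iHs}$, the resulting unitary is

$$\mathcal T\exp\Big(-i\lambda\int_{-\tau_0}^0\sum_{\text{chosen }\sigma}\sigma(s)\,ds\Big)\,e^{-iH\tau_0}.$$

By Lemma 5, we may evolve each $\sigma$ with only the terms within distance $\ell$ of it, at a negligible cost per field. The supports are then disjoint, so the time-ordered exponential factors into unitaries $K_\sigma$. Each acts within distance $\ell$ of its site and obeys

$$\|K_\sigma-1+i\vartheta\sigma\|\le C\vartheta\tau_0.\tag{4}$$

Let $\mathcal K_\Gamma$ be the channel that averages over the $q$ options for $\Gamma$. It is a mixture of unitaries on $\Gamma^{+b}$.

### B.2 Entropy production in one cell

**Lemma 7.** *There is a number $p=c\lambda^2w^{-6D-1}\le\tau_0$ such that, whenever $\Gamma^{+b}\subseteq\Omega$, every state obeys*

$$S(\mathcal K_\Gamma\rho)-S(\rho)\ge p\,F_\Gamma(\rho)-\nu .$$

*Proof*—Call the left side $\chi$. It is the average of $S(\rho_x\|\mathcal K_\Gamma\rho)$ over the $q$ possible outputs $\rho_x$, one of which is $\rho$ itself. We have

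$$S(\rho\|\rho')\ge-2\ln\operatorname{Tr}\sqrt\rho\sqrt{\rho'}\ge\|\sqrt\rho-\sqrt{\rho'}\|_F^2 .$$

The triangle inequality then gives $\|[K_\sigma,\sqrt\rho]\|_F\le h:=\sqrt{2q\chi}$ for every $\sigma$ on $\Gamma^{+w\ell}$.

We next pass from $K_\sigma$ to $\sigma$. Let $g_j\le\sqrt2$ be the largest value of $\|[\sigma,\sqrt\rho]\|_F$ at site $j$. The maps $\mathcal E_j$ are commuting orthogonal projections, so $\|(1-\mathcal E_R)\sqrt\rho\|_F^2\le\sum_{j\in R}g_j^2$. An operator $O$ on $R$ commutes with $\mathcal E_R\sqrt\rho$. Hence

$$\|[O,\sqrt\rho]\|_F\le2\|O\|\,|R|^{1/2}\max_{j\in R}g_j .$$

Apply this to the operator in Eq. (4). For small enough $c_0$, every $j\in\Gamma^{+w\ell}$ obeys

$$g_j\le\frac h\vartheta+\frac12\max_{|i-j|\le\ell}g_i .$$

After $w$ iterations, $g_j\le2h/\vartheta+2^{1-w}$ for all $j\in\Gamma$.

Finally we bound $F_j$ by $g_j$, using purifications as in Ref. [19]. The deficit $F_j$ is the Holevo quantity of the four Pauli conjugates of $\rho$ at site $j$. These are purified by $\sqrt\rho$ and the three operators $\sigma\sqrt\rho\,\sigma$, viewed as unit vectors. By data processing, $F_j\le S(\mu)$, where $\mu$ is the uniform mixture of the four vectors.

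The state $\mu$ lies in a four-dimensional space and has weight at least $1-g_j^2$ on $\sqrt\rho$. Let $\mu'$ have eigenvalue $1-e^{-w}$ on $\sqrt\rho$ and $e^{-w}/3$ in the other three directions. Then

$$F_j\le-\operatorname{Tr}\mu\ln\mu'\le2e^{-w}+(w+2)g_j^2 .$$

Subadditivity gives $F_\Gamma\le Cb^Dwq\,\chi/\vartheta^2+\nu$, which is the claim. ∎

### B.3 Local decoupling and decoding

Define

$$\gamma=3^{-D}p,\qquad n=\lceil w/\gamma\rceil,\qquad\tau=n\tau_0,\qquad L=6bn+\lceil v(2\tau+w)\rceil+2r .$$

Then $1\le\tau=\mathcal O(\lambda^{-2}w^{5D+2})$, and $L$ is polynomial in $w/\lambda$. To *stir* a region is to apply $n$ independent steps to it. We call the resulting channel $\mathcal N$. Let $Q_1\subset\dots\subset Q_4$ be concentric cubes, with $Q_k$ of radius $kL$.

**Lemma 8.** *For every lattice Hamiltonian, the following hold.*

*(a) If $\Lambda\subseteq Q_4$ and the stirred region contains $Q_3$, then $\|\mathcal N-\mathcal E_{Q_2}\mathcal N\|_\diamond\le\nu$.*

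*(b) If $\Lambda$ is arbitrary and all of it is stirred, then $\|\mathcal N^\dagger(O)-\operatorname{tr}O\|\le\nu\|O\|$ for every $O$ supported in $Q_2$.*

*Proof*—For (a), consider one step with input $\rho$ and output $\rho'$, and a region $R$ with $R^{+6b}\subseteq Q_3$. Put $\rho_1=e^{-iH\tau_0}\rho\,e^{iH\tau_0}$. Since $|\Lambda|$ is polynomial in $w/\lambda$, the state $\rho'$ is negligibly close to the average over classes $k$ of

$$\rho'_k=\Big(\prod_{\Gamma\text{ in class }k}\mathcal K_\Gamma\Big)\rho_1 .$$

We bound $F_R(\rho'_k)$ in two ways.

By (F2), we may drop any factors that act outside $R$. Those whose support meets $R$ are mixtures of unitaries on $R^{+3b}$. Using (F1), (F2) and (F4),

$$F_R(\rho')\le F_{R^{+3b}}(\rho_1)+\nu.\tag{5}$$

Alternatively, keep all cells of class $k$ that meet $R^{+3b}$. Let $R_k$ be their union and $\mathcal K$ the product of their channels. This channel acts inside $R^{+5b}$, so

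$$F_R(\rho'_k)\le F_{R^{+5b}}(\mathcal K\rho_1)=F_{R^{+5b}}(\rho_1)-\big[S(\mathcal K\rho_1)-S(\rho_1)\big].$$

Lemma 7 says that $S(\mathcal K_\Gamma\xi)\ge(1-p)S(\xi)+pS(\mathcal E_\Gamma\xi)-\nu$ for every state $\xi$. Maps belonging to different cells of the class commute, so we can apply this inequality to each cell in turn. By Eq. (3), the bracket is at least $pF_{R_k}(\rho_1)-\nu$.

The regions $R_k$ cover $R^{+3b}$. Averaging over $k$ and using subadditivity gives

$$F_R(\rho')\le F_{R^{+5b}}(\rho_1)-\gamma F_{R^{+3b}}(\rho_1)+\nu.\tag{6}$$

Add $\gamma$ times Eq. (5) to Eq. (6), and apply Lemma 6:

$$(1+\gamma)F_R(\rho')\le F_{R^{+6b}}(\rho)+\nu .$$

Iterate this backwards in time, starting from $R=Q_2$. The regions stay inside $Q_3$ because $6bn\le L$. We obtain

$$F_{Q_2}(\mathcal N\rho)\le2|Q_3|(1+\gamma)^{-n}+n\nu,$$

which is negligible. This holds for every input and reference, so Pinsker's inequality proves (a).

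For (b), use Lemma 5 to restrict the evolution of $O$ to $Q_4$, separately for each history of fields. Then apply (a). ∎

We can also stir *coherently*. Prepare an ancilla register in the state $\sum_x\sqrt{\Pr(x)}\,|x\rangle$, where $x$ runs over field histories, and condition the fields on it. This is single-qubit control of strength $\mathcal O(\lambda)$. It implements a Stinespring isometry $V_{\rm stir}$ of $\mathcal N$.

Give each qubit in $Q_2$ a mirror ancilla. Let $\Pi$ project every such pair onto $(|00\rangle+|11\rangle)/\sqrt2$.

**Lemma 9.** *In the setting of Lemma 8(a), there is a unitary $U_{\rm dec}$ on the history register, the mirrors and further fresh ancillas such that $\|(1-\Pi)U_{\rm dec}V_{\rm stir}\|\le\nu$.*

*Proof*—One dilation of $\mathcal E_{Q_2}\mathcal N$ applies $V_{\rm stir}$, moves the contents of $Q_2$ to spare ancillas, and creates the Bell pairs. Its range lies in that of $\Pi$. If two channels are at diamond distance $x$, then their dilations agree to within $\sqrt x$ up to a unitary on a sufficiently enlarged environment [20]. Apply this to Lemma 8(a). ∎

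## C An optimal algorithm for lattice Hamiltonians

Suppose that we hold an estimate with $\|\tilde{\mathbf u}\|_\infty\le1$, whose error $\mathbf d=\mathbf u-\tilde{\mathbf u}$ obeys $\|\mathbf d\|_\infty\le\Delta\le1$. Take $w=\lceil C\log(2/\lambda\Delta)\rceil$, with $C$ large enough that all negligible quantities below are at most $\Delta^2$.

Color the terms with $\mathcal O(1)$ colors, so that terms of the same color are more than $4r$ apart. Let $R_a=(\operatorname{supp}P_a)^{+r}$. Let $h_a$ be the sum of the terms of $\tilde H$ that meet $\operatorname{supp}P_a$.

### C.1 Polarizing a term with single-qubit couplings

Let $\Phi$ be the Bell state of $R_a$ and its mirrors. It obeys $(A\otimes B^{\mathsf T})\Phi=(AB\otimes1)\Phi$. For $z=\pm1$ and $0\le s\le\tau$, define

$$\eta(s)=\frac\lambda2\sin^2\frac{\pi s}\tau,\qquad M(s)=\big(1+z\eta(s)P_a\big)^{1/2}.$$

**Lemma 10.** *There is a single-qubit control $W_a(s)$ on $R_a$ and its mirrors, of strength $\mathcal O(\lambda)$ and norm $\mathcal O(1)$, such that $(M(s)\otimes1)\Phi$ solves the Schrödinger equation for $h_a\otimes1-1\otimes h_a^{\mathsf T}+W_a(s)$.*

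*Proof*—Put $\varrho=M^2$. We can expand

$$\dot\varrho+i[h_a,\varrho]=\sum_Oc_OO$$

in non-identity Pauli operators on $R_a$, with real coefficients obeying $\sum|c_O|\le C\lambda$. For each $O$, choose a $\sigma$ that anticommutes with it. The operator $\tfrac i2\sigma O$ is Hermitian, and $-i[\sigma,\tfrac i2\sigma O]=O$. Collecting terms gives Hermitian operators $J_\sigma$ of norm $\mathcal O(\lambda)$ with

$$\dot\varrho+i[h_a,\varrho]=-i\sum_\sigma[\sigma,J_\sigma].\tag{7}$$

Set $B_\sigma=M^{-1}J_\sigma M^{-1}$, and define $B_0$ by

$$i\dot M=[h_a,M]+\sum_\sigma\sigma MB_\sigma+MB_0.\tag{8}$$

Multiply Eq. (8) on the right by $M$ and subtract the adjoint. This gives

$$M(B_0-B_0^\dagger)M=i\dot\varrho-[h_a,\varrho]-\sum_\sigma[\sigma,J_\sigma],$$

which vanishes by Eq. (7). Thus $W_a=\sum_\sigma\sigma\otimes B_\sigma^{\mathsf T}+1\otimes B_0^{\mathsf T}$ is Hermitian, and Eq. (8) is the required Schrödinger equation. The norm bounds follow from $\|M^{-1}\|^2\le2$. ∎

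### C.2 One cycle

Place *blocks* $Q_1\subset\dots\subset Q_4$ at the points of $y+9L\mathbb Z^D$, where $y\in L\{0,\dots,8\}^D$. Different blocks are disjoint. A *batch* is a choice of $y$ and a color. A term is *active* if it has that color and lies in some $Q_1$. There are $\mathcal O(1)$ batches, and each term is active in at least one.

Each active term has a probe qubit. A **cycle** has three stages, each of duration $\tau$.

1. In each block, stir $Q_3$ coherently using fresh ancillas. Apply the decoder of Lemma 9 computed for $\tilde H_{Q_4}$.
2. Evolve the mirrors under $-\tilde H_{Q_2}^{\mathsf T}$. At the same time, apply $W_a(s)$ for every active $a$, with $z$ given by the operator $Z_a$ of its probe. Then discard all ancillas except the probes.
3. Stir the whole lattice with classical randomness.

The third stage is needed only for Theorem 3. Let $\kappa=C\tau L^D\Delta$, with $C\geq1$ chosen so that $\kappa\ge\tau\sum_a|d_a|$ when the sum runs over the terms in one block. Assume that $\kappa\le1$.

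**Lemma 11.** *In the Heisenberg picture, one cycle maps the probe operator $|0\rangle\langle1|_a$ to*

$$e^{i\lambda\tau d_a/2}\,|0\rangle\langle1|_a+\mathcal O(\kappa^2).$$

*Proof*—Stage 3 does not affect the probe. In stages 1 and 2, attach the ancillas of its block to $Q_3$. By Lemma 5, we may discard everything outside $Q_4$ at a negligible cost.

Let $V$ be the isometry of stage 1. Replacing $H$ by $\tilde H$ changes it by at most $\kappa$, so Lemma 9 gives

$$\|(1-\Pi)V\|\le2\kappa.\tag{9}$$

Let $U_z$ be the unitary of stage 2 when the probes of the block have values $z=(z_a)$. Let $\tilde U_z(s)$ be the corresponding evolution with $\tilde H$ in place of $H$.

*The evolution under $\tilde H$.* Write $\eta=\sin2\theta$, so that $M=\cos\theta+z_aP_a\sin\theta$. Choose $\sigma_a$ anticommuting with $P_a$, and define

$$G_a(s)=\cos\theta+z_a\sin\theta\,(P_a\sigma_a\otimes\sigma_a^{\mathsf T}).$$

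This operator is unitary and obeys $G_a\Phi=(M\otimes1)\Phi$. In the frame $G=\prod_aG_a$, the Hamiltonian is $H_0+\sum_aE_a(s)$, where

$$H_0=\tilde H_{Q_4}\otimes1-1\otimes\tilde H_{Q_2}^{\mathsf T}.$$

Each $E_a$ has norm $\mathcal O(1)$ and acts on $R_a$ and its mirrors. By Lemma 10, $E_a\Phi=0$.

Let $\Pi_1$ be the Bell projector on $Q_1^{+r}$. The restriction of $H_0$ to $Q_2$ annihilates the range of $\Pi$. Lemma 5 therefore gives

$$\|(1-\Pi_1)e^{-iH_0s}\Pi\|\le\nu\qquad(s\le\tau).\tag{10}$$

Since $E_a\Pi_1=0$, Duhamel's formula yields

$$\tilde U_z(s)\Pi=G(s)e^{-iH_0s}\Pi+\mathcal O(\nu).\tag{11}$$

At $s=\tau$ we have $G=1$, so the leading term does not depend on $z$.

*The first-order correction.* The Dyson series gives $U_z=\tilde U_z(\tau)(1-iA_z)+\mathcal O(\kappa^2)$, where

$$A_z=\int_0^\tau\tilde U_z(s)^\dagger H(\mathbf d)_{Q_4}\tilde U_z(s)\,ds,\qquad\|A_z\|\le\kappa .$$

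The difference $G^\dagger H(\mathbf d)G-H(\mathbf d)$ is a sum of operators, one on each $R_a$ and its mirrors. The expectation of the $a$-th operator in $\Phi$ is

$$\operatorname{tr}[(M^2-1)H(\mathbf d)]=z_a\eta\,d_a .$$

Equations (10) and (11) now give

$$\Pi A_z\Pi=A_*+\phi(z)\Pi+\mathcal O(\nu),\qquad\phi(z)=\frac{\lambda\tau}4\sum_az_ad_a,$$

where the operator $A_*$ does not depend on $z$.

*Comparing two probe values.* Put $\Xi=U_{z'}^\dagger U_z-1$. By Eq. (11), both $\Xi\Pi$ and $\Pi\Xi$ are $\mathcal O(\kappa)$. The operator $A_*$ cancels from $\Pi\Xi\Pi$, leaving

$$\Pi\Xi\Pi=i[\phi(z')-\phi(z)]\Pi+\mathcal O(\kappa^2).$$

Insert $1=\Pi+(1-\Pi)$ on both sides of $\Xi$ in $V^\dagger\Xi V$. By Eq. (9), each term containing $1-\Pi$ is $\mathcal O(\kappa^2)$, and $V^\dagger\Pi V=1+\mathcal O(\kappa^2)$. Since $|\phi|\le\kappa$,

$$(U_{z'}V)^\dagger(U_zV)=e^{i[\phi(z')-\phi(z)]}+\mathcal O(\kappa^2).$$

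The evolved operator $|0\rangle\langle1|_a$ is block diagonal in the other probes. Its blocks are these products with $z'_a=1$, $z_a=-1$ and all other entries equal. This proves the lemma. ∎

### C.3 The initial estimate

If the system can be prepared and measured, Ref. [1] supplies a coarse estimate. The following lemma shows that weak couplings suffice here too.

**Lemma 12.** *For any $\Delta\in(0,1]$, single-qubit control of strength $\mathcal O(\lambda)$ learns $H$ to precision $\Delta$ in time $C(\lambda\Delta)^{-C}\log(N/\delta)$, from any initial state of the system.*

*Proof*—Treat the terms of one color in parallel. For a term $P_a$, choose $\sigma_0$ anticommuting with it. Write $iP_a\sigma_0=\pm\sigma_k\cdots\sigma_1$, with $k=\mathcal O(1)$ factors on distinct sites. Put $s=c\Delta$.

First stir the lattice, with $w$ large enough that the error in Lemma 8(b) is at most $s^2$. Prepare a probe in $|+\rangle$, and draw independent random signs $x_0,\dots,x_k$. Apply the couplings $x_i\lambda\sigma_i\otimes|1\rangle\langle1|$ in disjoint windows of length $s^2$. The windows for $i=1,\dots,k$ run consecutively from time zero. The window for $i=0$ starts at time $s$.

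The probe expectation $\langle X+iY\rangle$ equals the expectation of the product of the $k+1$ pulse unitaries, in the interaction picture of all other terms. Multiplying by $x_0\cdots x_k$ and averaging over the signs replaces each pulse by its odd part,

$$-i\lambda\int\sigma_i(t)\,dt+\mathcal O\big((\lambda s^2)^3\big).$$

Within the respective windows, $\sigma_i(t)=\sigma_i+\mathcal O(s^2)$ for $i\ge1$, and $\sigma_0(t)=\sigma_0+is[H,\sigma_0]+\mathcal O(s^2)$. Orthogonality of Pauli operators gives

$$\operatorname{tr}(\sigma_0\cdot iP_a\sigma_0)=0,\qquad\operatorname{tr}(i[H,\sigma_0]\cdot iP_a\sigma_0)=2u_a .$$

The signed average is therefore $\pm(-i\lambda s^2)^{k+1}[2su_a+\mathcal O(s^2)]$, with a known sign.

This holds conditionally on all earlier outcomes. By the Azuma–Hoeffding inequality, $\mathcal O((\lambda s^2)^{-2k-2}s^{-4}\log(N/\delta))$ repetitions determine every $u_a$ to within $\mathcal O(s)$. ∎

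### C.4 Proof of Theorems 1 and 3

Set $m=\lfloor2/\lambda\tau\Delta\rfloor$. Both $\tau$ and $L$ are polynomial in $\lambda^{-1}\log(2/\lambda\Delta)$. There is therefore a threshold $\Delta_0=c\lambda^C$ such that every $\Delta\le\Delta_0$ has $m\ge1$ and $\kappa\le1$, and such that

$$m\kappa^2\le C\tau L^{2D}\Delta/\lambda$$

is below any chosen constant.

**Algorithm 13.**

1. Use Lemma 12 to reach precision $\Delta_0$ with failure probability $\delta/2$. Stop if $\epsilon\ge\Delta_0$.
2. Let $J=\lceil\log_2(\Delta_0/\epsilon)\rceil$. For $j=0,\dots,J-1$, set $\Delta=2^{-j}\Delta_0$ and do the following.
   - For each batch, prepare the probes in $|+\rangle$, run $m$ cycles, and measure every $Y_a$. Repeat this $C[\log(N/\delta)+J-j]$ times.
   - For each $a$, find the $\hat d_a\in[-\Delta,\Delta]$ for which $\sin(m\lambda\tau\hat d_a/2)$ is closest to the sample mean. Add it to $\tilde u_a$.

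Estimates are always clipped to $[-1,1]$, which cannot increase their error.

*Proof of Theorem 1*—Assume that the error is at most $\Delta$ at the start of a round. A cycle acts on observables as a contraction in spectral norm, so the errors in Lemma 11 add at most linearly. After $m$ cycles,

$$\big|\langle Y_a\rangle-\sin(m\lambda\tau d_a/2)\big|\le Cm\kappa^2\le\tfrac1{20}.$$

This holds for every state of the system, and hence conditionally on earlier outcomes. By the Azuma–Hoeffding inequality, all sample means are within $1/10$ of the sine, except with probability $\delta\,2^{j-J-1}$.

The argument of the sine is $\alpha d_a/\Delta$ for a known $\alpha\in[1/2,1]$, and the sine has slope above $1/2$ on $[-1,1]$. Thus $|\hat d_a-d_a|\le2\Delta/5$, and the error is halved.

The failure probabilities sum to at most $\delta$. Since $m$ cycles take time at most $6/\lambda\Delta$, the rounds cost

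$$\sum_{j<J}\frac{C[\log(N/\delta)+J-j]}{\lambda\,2^{-j}\Delta_0}=\mathcal O\!\left(\frac{\log(N/\delta)}{\lambda\epsilon}\right).$$

Step 1 costs $\mathcal O(\lambda^{-C}\log(N/\delta))$. ∎

*Proof of Theorem 3*—Take $t_{\rm mix}=3\tau$. A region of this diameter fits inside a cube of radius $2L$. Apply Lemma 8(b) to the third stage of the cycle. ∎

## D A matching lower bound

Constants in this appendix are absolute. Consider

$$H_{\boldsymbol\varphi}=\sum_j(\cos\varphi_j\,X_j+\sin\varphi_j\,Y_j).$$

We purify initial states and defer intermediate ancilla measurements. This preserves Eq. (2).

**Lemma 14.** *Fix all angles except $\varphi_j$. The probability of any set of outcomes of the algorithm extends analytically to $\varphi_j=x+iy$ with $|y|<1$. Its modulus there is at most $\exp[CT(y^2+\lambda|y|)]$.*

*Proof*—Let $U(x+iy)$ be the propagator of one experiment of duration $t$. We claim that

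$$\|U(x+iy)-U(x)\|\le e^{C\beta|y|}-1,\qquad\beta=\min(t,\,1+\lambda t).\tag{12}$$

The bound with $t$ follows from the Dyson series, since the Hamiltonian changes by $\mathcal O(|y|)$.

For the other bound, note that $H_{x+iy}=e^{yZ_j/2}H_xe^{-yZ_j/2}$. Hence $U(x+iy)=e^{yZ_j/2}U'e^{-yZ_j/2}$, where $U'$ is generated by $H_x+e^{-yZ_j/2}We^{yZ_j/2}$. By Eq. (2), this generator is within $C\lambda|y|$ of $H_x+W$. The Dyson series again gives Eq. (12).

Let $\psi$ be the initial state, and put $\psi_\pm=U(x\pm iy)\psi$. The probability of a measurement outcome with operator $E_k$ continues to $p_k=\langle\psi_-|E_k|\psi_+\rangle$. These functions sum to one identically, so $\langle\psi_-|\psi_+\rangle=1$. By the Cauchy–Schwarz inequality,

$$\sum_k|p_k|\le\|\psi_+\|\|\psi_-\|\le1+\tfrac12\|\psi_+-\psi_-\|^2\le e^{C\min(\beta^2y^2,\,\beta|y|)}.$$

If $\lambda t\le1$, then $\beta^2\le2t$. Otherwise $\beta\le2\lambda t$. In both cases the exponent is at most $Ct(y^2+\lambda|y|)$.

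The probability of a sequence of outcomes is a product of such factors, and the durations along each sequence sum to at most $T$. Induction over the adaptive decision tree proves the lemma. ∎

*Proof of Theorem 2*—Draw the angles independently and uniformly from $[0,16\epsilon]$. The estimates of the $Y_j$ coefficients give estimates $\hat\varphi_j$. With probability at least $1-\delta$, these are all accurate to $2\epsilon$.

Let $\mathcal G_j$ be the event that the estimates are this accurate for all $i<j$. The events $\mathcal G_j\setminus\mathcal G_{j+1}$ are disjoint, so one of them has probability at most $\delta/N$. For that $j$, define

$$f(x)=\Pr[\mathcal G_j\text{ and }\hat\varphi_j>8\epsilon\mid\varphi_j=x],\qquad g(x)=\frac1{16\epsilon}\int_0^xf .$$

The event defining $f$ depends only on the outcomes and the other angles. Lemma 14 therefore applies, after averaging over those angles. We have three bounds.

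- For $x\in[0,4\epsilon]$, the event implies that the first failure is at $j$. Thus $|g|\le\delta/N$ on this interval.
- For $x\in[12\epsilon,16\epsilon]$, we have $f(x)\ge1/2$. Thus $g(16\epsilon)\ge1/8$.
- On the complex disc of radius $32\epsilon$, we have $|g|\le2e^{CT\epsilon(\lambda+\epsilon)}$.

The two-constants theorem [21] bounds $\ln|g|$ inside a domain by the average of its boundary bounds with respect to harmonic measure. Apply it to the disc slit along $[0,4\epsilon]$. The harmonic measure $\alpha\in(0,1)$ of the slit, seen from $16\epsilon$, does not depend on $\epsilon$. Hence

$$\frac18\le\Big(\frac\delta N\Big)^{\alpha}\Big(2e^{CT\epsilon(\lambda+\epsilon)}\Big)^{1-\alpha}.$$

Taking logarithms gives $T\epsilon(\lambda+\epsilon)\ge c\log(N/\delta)-C$. ∎

## E An explicit algorithm with static couplings

Constants now depend only on the weight of the terms and the number of terms each overlaps. As before, let $\mathbf d=\mathbf u-\tilde{\mathbf u}$, with $\|\mathbf d\|_\infty\le\Delta$ and $\|\tilde{\mathbf u}\|_\infty\le1$. Use $\mathcal O(1)$ colors, chosen so that no term meets the supports of two distinct terms of the same color. We treat one color at a time.

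### E.1 Dressed probes

For each term $a$ of the chosen color, take $\sigma$ anticommuting with $P_a$, and put $P'=i\sigma P_a$. Introduce a probe with Pauli operators $X_a,Y_a,Z_a$. With $\theta=c\lambda$, define

$$G_a=\exp\!\big[-\tfrac{i\theta}2(\sigma\otimes X_a+P'\otimes Y_a)\big],\qquad G=\prod_aG_a .$$

In each experiment, draw the frequencies $\omega_a$ independently and uniformly from $[0,1]$. Apply the static control

$$W=G\Big(\tilde H+\sum_a\omega_aZ_a\Big)G^\dagger-\tilde H .$$

Apart from the probe terms $\omega_aZ_a$, it consists of $\mathcal O(1)$-body terms of norm $\mathcal O(\theta)$, with $\mathcal O(1)$ of them on each qubit. We have

$$H':=G^\dagger(H+W)G=H+\sum_a\omega_aZ_a+\sum_aE_a,\qquad E_a=G_a^\dagger H(\mathbf d)G_a-H(\mathbf d).$$

Split $E_a=E^{(1)}+E^{(2)}$, where $E^{(1)}$ is the term linear in $\theta$. Then

$$E^{(1)}=B\otimes|0\rangle\langle1|_a+\text{h.c.},\qquad\operatorname{tr}B=0,\qquad\|B\|\le C\theta\Delta,\qquad\|E^{(2)}\|\le C\theta^2\Delta .$$

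The two generators of $G_a$ commute. Conjugating a term $P_b$ produces a multiple of $Z_a$ only if $P_b$ anticommutes with both $\sigma$ and $P'$. That contribution is $\sin^2\!\theta\;P_aP_b\otimes Z_a$. Therefore

$$\operatorname{tr}(Z_aE^{(2)})=d_a\sin^2\theta.\tag{13}$$

### E.2 The signal

Prepare the system in a uniformly random computational basis state. Prepare each probe in an eigenstate of $X_a$ with an independent random sign $x_a$. Evolve for a time $t=c_1/\theta^2\Delta$, where $c_1\le1$. Measure $e^{-i\omega_atZ_a}Y_ae^{i\omega_atZ_a}$, and call the outcome $y_a$.

**Lemma 15.** *With implied constants independent of $c_1$,*

$$\mathbb E[x_ay_a]=2td_a\sin^2\theta+\mathcal O\big(c_1^2+\theta+\sqrt{\Delta/\theta}\big).$$

*Proof*—For fixed frequencies, the left side is the normalized trace of $X_a$ times the evolved observable. Passing to the frame of $H'$ changes each of these two probe operators by $\mathcal O(\theta)$.

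We first remove $E^{(1)}$. Work in the interaction picture of $H'-E_a$. This operator is the sum of $\omega_aZ_a$ and a part that involves neither probe $a$ nor $\omega_a$. Thus

$$I(s):=\int_0^sE^{(1)}(s')\,ds'=\int_0^se^{2i\omega_as'}B(s')\,ds'\otimes|0\rangle\langle1|_a+\text{h.c.},$$

where $B(s')$ does not depend on $\omega_a$. Write $\|A\|_2^2=\operatorname{tr}A^\dagger A$. Plancherel's theorem gives

$$\mathbb E_{\omega_a}\|I(s)\|_2\le C\theta\Delta\sqrt s .$$

Let $U$ and $U_2$ be the interaction-picture propagators of $E_a$ and $E^{(2)}$. They obey $\frac d{ds}(U^\dagger U_2)=iU^\dagger\dot I\,U_2$. Integrating by parts,

$$\|U(s)-U_2(s)\|_2\le\|I(s)\|_2+C\theta\Delta\int_0^s\|I(s')\|_2\,ds'.$$

For $s\le1/\theta\Delta$, the right side has expectation at most $C\theta\Delta\sqrt s$.

Divide $t$ into $k=\lceil1/\theta\rceil$ equal intervals. Both Schrödinger-picture Hamiltonians are static, so the errors of the intervals add:

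$$\mathbb E\|U(t)-U_2(t)\|_2\le C\theta\Delta\sqrt{kt}\le C\sqrt{\Delta/\theta}.$$

It remains to evaluate $\operatorname{tr}(X_aU_2^\dagger Y_aU_2)$. Its zeroth-order term vanishes. Since $t\|E^{(2)}\|\le Cc_1$, the Dyson series gives

$$\operatorname{tr}(X_aU_2^\dagger Y_aU_2)=2\int_0^t\operatorname{tr}\big(Z_aE^{(2)}(s)\big)\,ds+\mathcal O(c_1^2).$$

The operator $Z_a$ commutes with $H'-E_a$. The integrand is therefore constant and is given by Eq. (13). ∎

*Proof of Theorem 4*—Choose $c_1$ small, and then require $\theta\le c_1^2$ and $\Delta\le c_1^4\theta$. The error in Lemma 15 is then at most $c_1/4$, while the coefficient of $d_a$ is at least $c_1/\Delta$. Hence $\mathcal O(\log(N/\delta'))$ experiments halve the error, except with probability $\delta'$.

The algorithm of Ref. [1] learns a low-intersection Hamiltonian to precision $\Delta$ in time $\mathcal O(\Delta^{-2}\log(N/\delta))$. It uses product states, single-qubit measurements and no control. It reaches the starting precision $c_1^4\theta$ in time $\mathcal O(\lambda^{-2}\log(N/\delta))$.

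Now halve the error repeatedly, allotting failure probabilities as in Appendix C.4. Each experiment at precision $\Delta$ lasts $\mathcal O(1/\lambda^2\Delta)$, so the total time is $\mathcal O(\log(N/\delta)/\lambda^2\epsilon)$. ∎
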